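# Generic Convergence of Iterative Partial Maximization without Uniqueness Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study cyclic maximization over any number of groups of coordinates, when neither the global maximum nor the maxima in the individual steps need be unique. The starting value is required to have a compact level set, and ties may be broken arbitrarily.

For an analytic curved exponential family, parametrized by some of its canonical parameters, maximization over one parameter at a time is shown to converge for almost every observation. For any twice continuously differentiable log likelihood, maximization over disjoint groups converges once the log density of almost any independent normal prior has been added. In both cases the convergence is geometric and the limit is a stationary point, though not necessarily the global maximum. Both results follow from one general theorem.

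*Key words*: Iterative partial maximization, curved exponential families, penalized likelihood, Powell's example, Sard's theorem.

## 1. INTRODUCTION

Iterative partial maximization (IPM) maximizes a function over one section of the parameter space at a time. Jensen, Johansen & Lauritzen (1988, Theorem 3) proved that it converges under four assumptions: (A1) the level set of the starting value is compact; (A2) the global maximizer is unique; (A3) the maximizer on each section is unique and varies continuously; (A4) only the global maximizer is optimal on all the sections through it.

Assumptions (A2) and (A4) serve mainly to identify the limit. For convergence they can be replaced by finiteness of the set of stationary points, see Drton & Eichler (2006) and Chaudhuri, Drton & Richardson (2007). Assumption (A3) is harder to remove. Powell (1973) found functions of three variables for which the iterates approach a cycle of non-stationary points, and Bolte & Pauwels (2022) showed that the iterates can fail to converge even for a smooth concave function.

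Later results therefore retain some uniqueness or concavity, or change the algorithm. With $k$ groups of parameters, Grippo & Sciandrone (2000) and Tseng (2001) obtain stationarity of limit points from strict quasiconcavity or uniqueness in $k-2$ of the groups, or from pseudoconcavity. Xu & Yin (2013) prove convergence of the whole sequence under a Łojasiewicz inequality and strong concavity in each exactly maximized group. Attouch, Bolte & Svaiter (2013) add a proximal term to each step. Powell's first example is known to be unstable, see Wright (2015), but we know of no general result showing that such cycling is exceptional.

We prove such a result here. Of the four assumptions only (A1) is kept. We require instead that the sections are obtained by fixing coordinates, that the function is piecewise smooth, and that certain coefficients in it avoid a null set. For piecewise analytic functions with at most countably many maximizers on each section, the coefficients of the linear terms are enough. In an exponential family these are supplied by the data, so neither the likelihood nor the algorithm is altered. For piecewise $C^2$ functions and disjoint groups, the coefficients of the linear terms and of the squares are enough, with no condition on the maximizers.

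The use of Sard's theorem to make stationary points non-degenerate is classical, see Spingarn & Rockafellar (1979). It does not exclude Powell's cycles, whose points are not stationary. Nor can (A3) be expected to hold for almost all data, as Example 1 shows. The new step is to show that, outside a null set, the algorithm cannot complete a round of steps in which it moves but gains nothing.

## 2. EXPONENTIAL FAMILIES

We begin with the statistical consequences of the main theorem. The function $L$ to be maximized is taken on the logarithmic scale. The *level set* of a starting value $\theta_0$ is $\{\theta \mid L(\theta)\ge L(\theta_0)\}$. A *partial maximum* is a point at which $L$ cannot be increased by changing any one of the groups of parameters. "Analytic" means real analytic, and "almost every" refers to Lebesgue measure.

Consider a regular exponential family on $R^q$ with densities $\exp(y\cdot\eta)/\varphi(\eta)$, $\eta\in D$. Then $D$ is open and $\log\varphi$ is analytic on $D$, see Barndorff-Nielsen (1978). Let $\Theta\subset R^d$ be open and let

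$$\eta(\theta)=(\theta,\zeta(\theta))$$

be an analytic map of $\Theta$ into $D$. The full family corresponds to $d=q$ and $\Theta=D$.

We also allow a continuous penalty $J$ on $\Theta$. On each set where the signs $(-,0,+)$ of all coordinates are fixed, $J$ is assumed to be an analytic function of the non-zero coordinates. Put

$$L(\theta)=y\cdot\eta(\theta)-\log\varphi(\eta(\theta))-J(\theta).$$

**THEOREM 1.** *For almost every observation $y$, cyclic maximization of $L$ over one coordinate at a time converges to a partial maximum, from every starting value with a compact level set and however ties are broken. If $J$ is analytic on $\Theta$, in particular if $J=0$, the limit is stationary and the convergence is geometric.*

*Proof.* Apply case (R) of Theorem 3 with $y=(x,v)$ and $f=-\log\varphi\circ\eta-J$. Take $0$ as the only break point on each axis, or take no break points if $J$ is analytic. Condition (C) of that theorem then holds automatically, as shown in Section 3. ∎

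*Example 1.* Let $\theta\in R^d$, $d\ge3$. Suppose that $x_c$ measures $\theta_c$ and that $v_{ce}$ measures $\theta_c\theta_e$ for $c\le e$, with independent standard normal errors. All level sets are compact, so with probability one the algorithm converges from every starting value.

As a function of $\theta_1$, $-2L$ equals a constant plus

$$\theta_1^4+\Big(1-2v_{11}+\sum_{e>1}\theta_e^2\Big)\theta_1^2-2\Big(x_1+\sum_{e>1}v_{1e}\theta_e\Big)\theta_1 .$$

If all $x_c$ are near $0$ and all $v_{ce}$ are near $1$, there are sections on which the linear term vanishes and the quadratic coefficient is negative. These sections have two maximizers. The same happens for every coordinate, so uniqueness fails in all directions for an open set of observations.

*Example 2.* Take $n\ge p$ observations from a $p$-dimensional normal distribution with mean zero and concentration matrix $(\kappa_{ij})$. To select a sparse model one may use the non-convex penalty $J=\gamma\sum_{i<j}|\kappa_{ij}|^\rho$, where $\gamma>0$ and $0<\rho<1$. The canonical statistic has a density, and with probability one the likelihood has compact level sets. Since $J\ge0$, so has $L$. Hence, with probability one, maximization over one entry $\kappa_{ij}=\kappa_{ji}$ at a time converges from every positive definite starting matrix.

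Theorem 1 gives no information for discrete data or outside exponential families. In the next result the data are fixed and the model is any smooth one.

**THEOREM 2.** *Let $\ell$ be a $C^2$ function on an open set $\Theta\subset R^d$, and divide the coordinates into any number of disjoint groups. For almost every $(\beta,\sigma^2)\in R^d\times(0,\infty)^d$, cyclic maximization of*

$$L(\theta)=\ell(\theta)-\sum_c(\theta_c-\beta_c)^2/(2\sigma_c^2)$$

*over the groups converges geometrically to a stationary partial maximum, from every starting value with a compact level set and however ties are broken.*

*Proof.* Use case (S) of Theorem 3, without break points. The substitution $x_c=\beta_c/\sigma_c^2$, $v_c=-1/(2\sigma_c^2)$ is a diffeomorphism onto an open set and so preserves null sets. ∎

*Remark.* The prior variances may be arbitrarily large. If $\Theta=R^d$ and $\ell$ is bounded above, every level set of $L$ is compact.

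## 3. ITERATIVE PARTIAL MAXIMIZATION

Let $\Theta$ be a relatively open subset of a product $I_1\times\dots\times I_d$ of closed, possibly unbounded, intervals. To allow for bounds and kinks, we fix for each coordinate $c$ a finite, possibly empty, set of *break points*, which includes the finite endpoints of $I_c$.

The break points and the open intervals complementary to them are the *pieces* of the $c$th axis. A *cell* is the intersection of $\Theta$ with a product of pieces. The coordinate $c$ is *free* at $\theta$ if $\theta_c$ is not a break point. A function is *piecewise* $C^2$ (or analytic) if it is continuous on $\Theta$ and is, on each cell, a $C^2$ (or analytic) function of the free coordinates.

Let $B_1,\dots,B_k$ be non-empty groups of coordinates with union $\{1,\dots,d\}$. They may overlap. The sections are

$$M_i(\theta)=\{\theta'\in\Theta\mid \theta'_c=\theta_c\text{ for } c\notin B_i\}.$$

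We call $(\theta_n)$ an *IPM sequence* if, for every $n\ge1$, $\theta_n$ is some maximizer of $L$ on $M_i(\theta_{n-1})$, where $i\equiv n \pmod k$. For continuous $L$, such sequences exist if

$$D_0=\{\theta\in\Theta\mid L(\theta)\ge L(\theta_0)\}\text{ is compact.}\tag{A1}$$

We consider the family of functions

$$L(\theta)=f(\theta)+x\cdot\theta+v\cdot\zeta(\theta),\qquad w=(x,v)\in R^d\times R^m,$$

under either of the following assumptions.

**(S)** The function $f$ is piecewise $C^2$, and the components of $\zeta$ are the powers $\theta_c^j$ for $1\le c\le d$ and $2\le j\le r$. Here $r=2$ if the groups are disjoint, and $r=2k+1$ otherwise.

**(R)** The functions $f$ and $\zeta$ are piecewise analytic. The case $m=0$ is allowed.

In case (R) we also need the condition

$$L\text{ has at most countably many maximizers on each section that meets }D_0.\tag{C}$$

Condition (C) follows from (R) and (A1) when each group is a single coordinate and each axis has at most one break point, as in Theorem 1. To see this, remove the break point from a section that meets $D_0$. What remains has countably many components, each an open interval on which $L$ is analytic. If there were uncountably many maximizers, $L$ would be constant and maximal on one component, which would then lie in $D_0$. By compactness both its endpoints would belong to $\Theta$. Both would therefore be break points, which is impossible.

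The obstacle to convergence is the following configuration. Points $p_0,\dots,p_k$ form a *tied round* if $p_1\ne p_0$ and, after a cyclic relabelling of the groups,

$$p_{t-1}\text{ and }p_t\text{ both maximize }L\text{ on }M_t(p_{t-1}),\qquad t=1,\dots,k.\tag{3.1}$$

A tied round satisfies

$$L(p_1)=L(p_0),\tag{3.2}$$

and, for $t=1,\dots,k$,

$$\partial_cL(p)=0\quad\text{if } p\in\{p_{t-1},p_t\},\ c\in B_t\text{ and } c\text{ is free at }p.\tag{3.3}$$

We need two lemmas. The first adapts the subsequence argument of Jensen, Johansen & Lauritzen (1988).

**LEMMA 1.** *Let $L$ be continuous and assume (A1). If $D_0$ contains no tied round and at most countably many partial maxima, then every IPM sequence from $\theta_0$ converges to a partial maximum.*

*Proof.* The values $L(\theta_n)$ increase to a limit $L^*$. Any subsequence of the indices has a further subsequence $(n_j)$, constant modulo $k$, such that $\theta_{n_j+t}\to p_t\in D_0$ for $t=0,\dots,k$. Relabel the groups so that step $n_j+t$ uses $B_t$. Then $L(p_t)=L^*$ and $p_t\in M_t(p_{t-1})$.

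Let $\theta'\in M_t(p_{t-1})$, and replace the $B_t$-coordinates of $\theta_{n_j+t}$ by those of $\theta'$. The resulting points tend to $\theta'$ and lie in $\Theta$ for large $j$. Their values are at most $L(\theta_{n_j+t})$, so $L(\theta')\le L^*$. Thus (3.1) holds.

Since there is no tied round, $p_1=p_0$. The original subsequence was arbitrary, so $\theta_{n+1}-\theta_n\to0$. Hence all the $p_t$ above coincide, and by (3.1) every limit point is a partial maximum. A bounded sequence whose increments tend to zero has a connected set of limit points (Ostrowski, 1966). Being countable, this set is a single point. ∎

The second lemma is a weak form of the standard stratification of analytic sets. The covering used in its proof is that of Mityagin (2020).

**LEMMA 2.** *Let $h$ and $\Gamma$ be analytic maps from a second countable analytic manifold $X$ into Euclidean spaces. Then $\{h=0\}$ is a countable union of analytic submanifolds, on each of which the restriction of $\Gamma$ has constant rank.*

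*Proof.* We use induction on $\dim X$, the case of dimension zero being trivial. We may assume that $X$ is a connected coordinate domain. If $\chi$ is analytic and not identically zero, it vanishes to finite order at each of its zeros. The zeros are therefore covered by the countably many analytic hypersurfaces $\{\partial^\alpha\chi=0,\ \nabla\partial^\alpha\chi\ne0\}$, to which the induction hypothesis applies.

If $h\not\equiv0$, let $\chi$ be a non-trivial component of $h$. If $h\equiv0$, let $\chi$ be a non-trivial minor of the Jacobian of $\Gamma$ of the largest possible order, with $\chi=1$ if $\Gamma$ is constant. Then $\Gamma$ has constant rank on the open set $\{\chi\neq0\}$, and the rest is covered as above. ∎

We shall also use the theorem of Sard (1942) in its simplest form: for a $C^1$ map between manifolds of equal dimension, the image of the set where the derivative is singular is a null set. Such a map also sends null sets to null sets, and the $C^1$ image of a manifold of smaller dimension is null.

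**THEOREM 3.** *Assume (S) or (R). There is a null set $N\subset R^{d+m}$ with the following property. For $w\notin N$, every IPM sequence satisfying (A1), and in case (R) also (C), converges to a partial maximum. If all coordinates are free at the limit, the limit is stationary and the convergence is geometric.*

The set $N$ depends neither on the starting value nor on the choices among ties. If (A4) holds, the limit is the global maximizer.

*Proof.* Steps 1 to 3 verify the hypotheses of Lemma 1 outside a null set, and Step 4 gives the rate. There are only $k$ cyclic relabellings, so it suffices to consider tied rounds that begin with $B_1$.

*Step 1: the partial maxima are countable.* A cell without free coordinates is at most one point. On any other cell consider the $C^1$ map

$$\Psi(\theta,v)=\big(-\nabla(f+v\cdot\zeta)(\theta),\,v\big),$$

where the gradient is taken in the free coordinates. The free derivatives of $L$ vanish at $\theta$ exactly when $\Psi(\theta,v)$ consists of the corresponding coordinates of $x$, followed by $v$. Up to sign, the Jacobian determinant of $\Psi$ is the Hessian determinant of $L$ on the cell.

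By Sard's theorem, for almost every $w$ all stationary points of $L$ on the cell have a non-singular Hessian. They are then isolated in the cell, hence countable. There are finitely many cells, and every partial maximum is stationary on its own cell.

*Step 2: tied rounds under (S).* The *type* of $(p_0,\dots,p_k)$ records, for each $c$, which of the numbers $p_{0c},\dots,p_{kc}$ coincide and in which pieces they lie. There are finitely many types. Fix the type of some tied round.

For each $c$, regard as variables the distinct values among $p_{0c},\dots,p_{kc}$ that are not break points. Collect all these variables in $u\in R^s$. The tuples in $\Theta^{k+1}$ of the given type correspond to an open set of values of $u$. Each $p_t$ is an affine function of $u$ and stays in one cell.

To each variable $z$, a value of the coordinate $c$, we attach one equation $\partial_cL(p)=0$ from (3.3):

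* if $p_{tc}=z$ for some $t$ with $c\in B_t$, take $p=p_t$ for the first such $t$;
* otherwise $z=p_{0c}$, and we take $p=p_{t-1}$ for the first $t$ with $c\in B_t$.

In both cases $p_c=z$. Write these $s$ equations as $F(u,w)=0$. The map $F$ is $C^1$.

Apart from an irrelevant constant, a change of $w$ adds to $L$ a function $g(\theta)=\sum_cg_c(\theta_c)$, where the $g_c$ are arbitrary polynomials of degree at most $r$. This adds $g_c'(z)$ to the equation attached to $z$. A coordinate takes at most two values if the groups are disjoint, and at most $k+1$ values otherwise, so the numbers $g_c'(z)$ can be prescribed freely. Thus $\partial F/\partial w$ has rank $s$, and $W=\{F=0\}$ is a $C^1$ manifold of dimension $d+m$. Define on $W$

$$\pi(u,w)=w,\qquad E(u,w)=L(p_1)-L(p_0).$$

We claim that *at a point of $W$ given by a tied round, either $d\pi$ is singular or $dE\ne0$.* Points of the first kind have a null image under $\pi$, by Sard's theorem. By (3.2), points of the second kind lie in the hypersurface $\{E=0,\ dE\neq0\}$ of $W$, whose image is also null. So the claim excludes tied rounds for almost every $w$.

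To prove the claim, put $a=p_0$, $b=p_1$ and $\delta=b-a$. The set $G=\{c\mid\delta_c\ne0\}$ is non-empty and contained in $B_1$. We write tangent vectors as pairs $(\dot u,g)$ and distinguish three cases.

(i) *The groups overlap.* Choose $c\in G$. By Hermite interpolation there is a polynomial $g_c$ of degree at most $2k+1$ whose derivative vanishes at all of $p_{0c},\dots,p_{kc}$, and with $g_c(b_c)-g_c(a_c)=1$. Then $(0,g_c)$ is tangent to $W$, and $dE$ takes the value $1$ on it.

(ii) *The groups are disjoint, and for some $c\in G$ one of $a_c,b_c$ is a break point.* Let $z$ be the other of the two values, and put $g(\theta)=(\theta_c-z)^2$. Then $(0,g)$ is tangent to $W$, and $dE$ takes the value $\pm\delta_c^2\ne0$.

(iii) *The groups are disjoint, and $a_c,b_c$ are variables for all $c\in G$.* Let $H$ be the Hessian of $L$ at $a$ in the coordinates $G$. It is negative semidefinite, because $a$ maximizes $L$ on $M_1(a)$. Regard $\delta$ as a vector in $R^G$. For $c\in G$ put $\dot a_c=\delta_c$, and choose a polynomial $g_c$ of degree at most two with

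$$g_c'(a_c)=-(H\delta)_c,\qquad g_c'(b_c)=0.$$

All other components of $\dot u$ and $g$ are zero.

This variation of $u$ moves only $p_0$. The only equations formed at $p_0$ are those attached to $a_c$, $c\in G$, and their derivatives are $(H\delta)_c+g_c'(a_c)=0$. The remaining equations are unaffected. Hence $(\dot u,g)$ is a non-zero tangent vector to $W$. Since $\partial_cL(a)=0$ for $c\in G$ and each $g_c'$ is affine,

$$dE(\dot u,g)=\sum_{c\in G}\{g_c(b_c)-g_c(a_c)\}=-\tfrac12\,\delta^{T}H\delta .$$

If this is zero, semidefiniteness gives $H\delta=0$. Then $g$ is constant, so the tangent vector does not change $w$, and $d\pi$ is singular. This proves the claim.

*Step 3: tied rounds under (R).* Fix a cell for each of $p_0,\dots,p_k$. There are finitely many choices. Let $X$ be the set of all $(p_0,\dots,p_k,w)$ such that each $p_t$ lies in its cell, $p_t\in M_t(p_{t-1})$ for $t\geq1$, and $p_1\neq p_0$. This is an open subset of an affine space, and (3.2) and (3.3) are analytic equations on it.

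Let $A$ be the set of coordinates outside $B_1$ that are free at $p_0$, and define

$$\Gamma=\big((p_{0c})_{c\in A},\ (x_c)_{c\notin A},\ v\big):X\to R^{d+m}.$$

By Lemma 2, the solution set of (3.2) and (3.3) is a countable union of manifolds $Z$, on each of which $\Gamma$ has constant rank. For every $Z$ of dimension less than $d+m$, the projection of $Z$ on the space of $w$ is null, and we include it in $N$. It remains to show that $\dim Z<d+m$ whenever $Z$ contains a point $z^*$ representing a tied round in a level set $D_0$ for which (C) holds.

Differentiating (3.2) along $Z$ and using (3.3) with $t=1$, we find

$$\sum_{c\in B_1}(p_{1c}-p_{0c})\,dx_c+\{\zeta(p_1)-\zeta(p_0)\}\cdot dv+\sum_{c\in A}\{\partial_cL(p_1)-\partial_cL(p_0)\}\,dp_{0c}=0 .$$

Since $p_1\ne p_0$, this is a non-trivial linear relation between the components of $d\Gamma$. So $\Gamma$ has rank less than $d+m$ on $Z$. If $\dim Z\ge d+m$, the constant rank theorem gives a non-constant smooth curve in $Z$ through $z^*$ along which $\Gamma$ is constant. We show that no such curve exists.

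We use the following observation, in which $p$ denotes $p_{t-1}$ or $p_t$:

> If $(x_c)_{c\in B_t}$ and the coordinates of $p$ outside $B_t$ are constant along the curve, then $p$ is constant.

Indeed, $p$ then moves within one cell and one section. As $v$ is also constant, the derivatives in (3.3) for this $t$ are those of the function $L$ belonging to $z^*$. That function is therefore constant along the path of $p$. The path thus consists of maximizers on the section, and by (C) it is a single point.

Along the curve, $x_c$ is constant for $c\in B_1$. For $c\notin B_1$ the number $p_{0c}$ is constant, being either a component of $\Gamma$ or a break point. By the observation, $p_0$ and $p_1$ are constant.

Suppose that $p_{t-1}$ is constant, and that $x_c$ is constant for $c\in B_1\cup\dots\cup B_{t-1}$. Let $c\in B_t$ lie outside this union, so that $p_{t-1,c}=p_{0c}$. If this number is a break point, then $c\notin A$ and $x_c$ is a component of $\Gamma$. Otherwise (3.3) gives

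$$x_c=-\partial_c(f+v\cdot\zeta)(p_{t-1}).$$

In either case $x_c$ is constant, and by the observation so is $p_t$. By induction all the $p_t$ and all of $w$ are constant, which is the required contradiction.

Lemma 1 now gives convergence to a partial maximum $p$, in both cases (S) and (R).

*Step 4: the rate.* Suppose all coordinates are free at $p$. Then $p$ is stationary, and by Step 1 the Hessian at $p$ is non-singular. Let $\Delta_i(\theta,v)$ be the determinant of the $B_i\times B_i$ block of the Hessian of $L$. We first enlarge $N$ so that $\Delta_i(p,v)\ne0$ for every $i$.

On each open cell, the boundary of $\{\Delta_i=0\}$ is a null set of pairs $(\theta,v)$. Under (R) this follows from analyticity. Under (S) the whole set is null, since $\Delta_i(\theta,\cdot)$ is a non-zero polynomial for each $\theta$. We add the images of these boundaries under $\Psi$ to $N$.

The remaining possibility is that (R) holds and $\Delta_i$ vanishes near $(p,v)$. By (C) there are arbitrarily small spheres around $p$ in $M_i(p)$ on which $L<L(p)$. Fix one. After adding any sufficiently small linear function to $L$, the maximum over the enclosed ball is attained in its interior. So the image of this ball under the $B_i$-gradient of $L$ contains a neighbourhood of zero. This contradicts Sard's theorem, since the Jacobian determinant $\Delta_i$ vanishes on the ball.

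Each of the blocks is therefore non-singular at $p$, and hence negative definite near $p$. Put

$$e_n=L(p)-L(\theta_n)\ge0,\qquad s_n=\sum_{t=1}^k|\theta_{n+t}-\theta_{n+t-1}| .$$

For large $n$, each step ends at a point where the gradient in its group vanishes. It therefore gains at least a constant times its squared length, so $s_n^2\le C_1(e_n-e_{n+k})$. Each partial derivative vanishes at one of $\theta_{n+1},\dots,\theta_{n+k}$, so $|\nabla L(\theta_n)|\le C_2s_n$. Since $p$ is stationary with a non-singular Hessian,

$$e_n\le C_3|\theta_n-p|^2\le C_4|\nabla L(\theta_n)|^2\le C_5(e_n-e_{n+k})\le C_5e_n ,$$

where we may take $C_5>1$. Thus $e_{n+k}\le(1-1/C_5)e_n$, and $|\theta_n-p|$ tends to zero geometrically. ∎

Step 3 relies on the coordinates themselves appearing in the term $x\cdot\theta$. We make no claim about curved families in other parametrizations. The last example shows that some of the other restrictions cannot be dropped.

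*Example 3.* We use the construction of Powell (1973) with a linear term added. Take three groups $\xi_1,\xi_2,\xi_3$ of equal dimension, and let

$$L=\xi_1\cdot\xi_2+\xi_1\cdot\xi_3+\xi_2\cdot\xi_3+\sum_i x_i\cdot\xi_i-\sum_i h_i(\xi_i).$$

The $h_i$ are smooth, non-negative and of quartic growth, so that (A1) holds. The equations $\alpha_j+\alpha_l+x_i=0$, for $\{i,j,l\}=\{1,2,3\}$, define a linear bijection between $x$ and $\alpha$. Suppose that for some $u\neq0$

$$h_i(\alpha_i+u)=h_i(\alpha_i-u)=0,\qquad i=1,2,3.\tag{3.4}$$

Consider the points $\xi_i=\alpha_i+\varepsilon_iu$ with signs $\varepsilon_i=\pm1$. When $\varepsilon_j+\varepsilon_l=0$, the restriction of $L$ to the $i$th section is a constant minus $h_i$, so both signs $\varepsilon_i$ give maximizers. Hence

$$(-,+,-)\to(+,+,-)\to(+,-,-)\to(+,-,+)\to(-,-,+)\to(-,+,+)\to(-,+,-)$$

is a periodic IPM sequence. At each of its points the gradient in one group equals $\pm2u$, so none of them is stationary.

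(a) Take scalar groups, $h_i(t)=(t^2-1)^2$, $x=0$ and $u=1$. Then (R) and (C) hold, so the exceptional set $N$ cannot be omitted.

(b) Take scalar groups, $u=1$, and $C^\infty$ functions $h_i$ that vanish on $[-2,2]$. Then (3.4) holds for all small $x$. So in case (S) the linear terms alone are not enough, and $r=2$ is the smallest possible degree for disjoint groups.

(c) Take groups of dimension six, with unit vectors $\mathbf e_1,\dots,\mathbf e_6$. Put

$$Q_i(\xi)=|\xi|^2+(\mathbf e_i\cdot\xi)^2,\qquad h_i=(Q_i-5)^2 .$$

The six equations $Q_i(\alpha_i\pm u)=5$ hold at $\alpha_i=\mathbf e_{3+i}$, $u=\mathbf e_1+\mathbf e_2+\mathbf e_3$. Their gradients in $u$ are $2(u+\mathbf e_i\pm \mathbf e_{3+i})$, which are linearly independent. By the implicit function theorem, (3.4) is solvable for an open set of $x$. So (C) cannot be omitted in case (R), even for a quartic polynomial.

Adding $\sum_iv_iQ_i(\xi_i)$ to $L$ in (c) only replaces $5$ by $5+v_i/2$ and adds a constant, so the cycle persists for all small $v$. A linear change of variables within each group turns $Q_i$ into a sum of squares. Thus in case (S) the separate coefficients of the squares cannot be replaced by one coefficient for each group.

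## REFERENCES

ATTOUCH, H., BOLTE, J. & SVAITER, B.F. (2013). Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* **137**, 91-129.

BARNDORFF-NIELSEN, O. (1978). *Information and Exponential Families in Statistical Theory*. New York: Wiley.

BOLTE, J. & PAUWELS, E. (2022). Curiosities and counterexamples in smooth convex optimization. *Math. Program.* **195**, 553-603.

CHAUDHURI, S., DRTON, M. & RICHARDSON, T.S. (2007). Estimation of a covariance matrix with zeros. *Biometrika* **94**, 199-216.

DRTON, M. & EICHLER, M. (2006). Maximum likelihood estimation in Gaussian chain graph models under the alternative Markov property. *Scand. J. Statist.* **33**, 247-257.

GRIPPO, L. & SCIANDRONE, M. (2000). On the convergence of the block nonlinear Gauss-Seidel method under convex constraints. *Oper. Res. Lett.* **26**, 127-136.

JENSEN, S.T., JOHANSEN, S. & LAURITZEN, S.L. (1988). *An algorithm for maximizing a likelihood function*. Preprint No. 3, Institute of Mathematical Statistics, University of Copenhagen.

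MITYAGIN, B.S. (2020). The zero set of a real analytic function. *Math. Notes* **107**, 529-530.

OSTROWSKI, A.M. (1966). *Solution of Equations and Systems of Equations*. 2nd ed. New York: Academic Press.

POWELL, M.J.D. (1973). On search directions for minimization algorithms. *Math. Program.* **4**, 193-201.

SARD, A. (1942). The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.* **48**, 883-890.

SPINGARN, J.E. & ROCKAFELLAR, R.T. (1979). The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **4**, 425-430.

TSENG, P. (2001). Convergence of a block coordinate descent method for nondifferentiable minimization. *J. Optim. Theory Appl.* **109**, 475-494.

WRIGHT, S.J. (2015). Coordinate descent algorithms. *Math. Program.* **151**, 3-34.

XU, Y. & YIN, W. (2013). A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. *SIAM J. Imaging Sci.* **6**, 1758-1789.
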